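# Weighted Barycenters for Semidefinite Relaxations of Assignment and Partitioning Problems with Network Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programming, SDP, relaxations of assignment problems have no interior until they are restricted to a face of the semidefinite cone. For the quadratic assignment problem, Zhao identified this face from the barycenter of the lifted permutation matrices, whose smallest positive eigenvalue is $1/(n-1)$. That computation depends on symmetry. When some assignments are forbidden, the barycenter can be exponentially close to the boundary of its face.

We show that a weighted barycenter restores the eigenvalue estimate, up to a logarithmic factor, for every 0-1 problem with network constraints. Each fractional solution is the mean of a random 0-1 solution whose covariance dominates $1/(2+4\ln\tau)$ times the variance-weighted projection onto the circulations. Here $\tau$ is the size of a node cover of the network. With a further loss of $6/7$, such a solution can be sampled in an expected polynomial number of arithmetic operations.

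For quadratic assignment on a connected $d$-regular pattern with $d\ge3$, we obtain a Slater point whose positive eigenvalues are $\Omega(1/(d\log n))$, which is optimal up to $O(\log n)$. We also treat graph partitioning with forbidden pairs, and set partitioning by intervals.

## 1 Introduction and Notation

### 1.1 Introduction

An interior-point method for an SDP relaxation benefits from a feasible point that lies well inside the cone. For the quadratic assignment problem, QAP, such a point was found by Zhao [ZHA96, Theorem 3.2], see also [ZKRW98]. The average of the $n!$ lifted permutation matrices has rank $(n-1)^2+1$, its null space is spanned by the assignment constraints, and its positive eigenvalues are $2$ and $1/(n-1)$. The barycenter for graph partitioning, GP, is computed in [ZHA96, Theorem 4.1] and [WZ99]. For set partitioning, SP, the thesis notes that the corresponding statement can fail.

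The rank and null space are now understood in general: they are determined by the affine hull of the 0-1 solutions, see Tunçel [TUN01]. For constructions and algorithms, see e.g. [HS17, HY24, HX26]. Our subject is the eigenvalue statement. Its proof in [ZHA96] counts permutations, and it no longer applies once assignments are forbidden, as happens in branch and bound.

The closest quantitative results we know are the following two.

- Ball and Prodromou [BP09] proved that every central section of $[-1,1]^m$ carries a probability measure whose second moment dominates the identity on the section. For QAP on a $d$-regular pattern, this gives eigenvalues at least $1/d^2$, see Section 3.2.
- Cesari and Colomboni [CC26] settled a conjecture of Anari, Haqi and Ma [AHM26] on independent 0-1 variables conditioned on their sum. If $v$ is the vector of variances after conditioning, the covariance dominates $\operatorname{Diag}(v)-vv^t/\sum_i v_i$. This is sharp, and it concerns a single equation.

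We prove a bound of the second form for every network system $Bx=b$. If $p\in[0,1]^m$ is a solution and $D=\operatorname{Diag}(p_e(1-p_e))$, then there is a random 0-1 solution $x$ with

$$
\mathbb E x=p,\qquad \operatorname{Cov}(x)\succeq\frac{D-DB^t(BDB^t)^\dagger BD}{2+4\ln\tau}.
$$

No symmetry, expansion or lower bound on $p$ is assumed. On $d$-regular patterns the order of the eigenvalue bound becomes $1/(d\log n)$. This improves on $1/d^2$ when $d>3+4\ln n$, and it is within $O(\log n)$ of the optimum. The constants of [ZHA96] and [CC26] remain better in the special cases they cover. However, the uniform and maximum-entropy distributions used there can fail by an exponential factor on other patterns.

The proof uses several known devices:

- Euler partitions [GAB76];
- elimination of nodes in random order, with its harmonic-sum accounting, from Kyng and Sachdeva [KS16], see also [CKK18] for directed graphs;
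- residual networks for producing exact marginals, as in Niazadeh, Paes Leme and Schneider [NPS20, NPS22];
- the relation between linear drift and covariance, familiar from Stein's method [STE86].

The main new step is the decomposition of a circulation in Section 2. Section 3 derives the weighted barycenter from it. Section 4 treats QAP, GP and SP, and Section 5 lists what remains open.

### 1.2 Notation

A *network* is a directed multigraph without loops, with node set $V$ and arc set $E$, where $m=|E|\ge2$. In its incidence matrix $B$, an arc from $i$ to $j$ has column $u_j-u_i$, where $u_i$ is the $i$th unit vector. A *circulation* is a vector in the null space $\mathcal N(B)$. We write $\Pi$ for the orthogonal projection onto $\mathcal N(B)$, $\mathcal R$ for range, $\circ$ for the entrywise product, and $\dagger$ for the Moore-Penrose inverse.

We fix a *node cover* $C\subseteq V$, i.e., a set containing an end of every arc. Let

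$$
\tau=|C|,\qquad H_\tau=\sum_{k=1}^\tau\frac1k,\qquad \kappa=4H_\tau-2\le2+4\ln\tau .
$$

For $w\in\mathbb R^E_+$ and $D=\operatorname{Diag}(w)$, define

$$
\Sigma(w):=D-DB^t(BDB^t)^\dagger BD .
$$

Thus $\Sigma(w)=D^{1/2}QD^{1/2}$, where $Q$ is the orthogonal projection onto $\mathcal N(BD^{1/2})$. Its range consists of the circulations that vanish wherever $w$ does. By least squares,

$$
a^t\Sigma(w)a=\min_{y\in\mathbb R^V}\sum_{e\in E}w_e\,(a-B^ty)_e^2. \tag{1.1}
$$

Hence $w\ge w'\ge0$ implies $\Sigma(w)\succeq\Sigma(w')$. In particular, $\Sigma(w)\succeq(\min_e w_e)\Pi$.

## 2 Decomposition of Circulations

We first show that two consecutive 0-1 unit flows can always be joined, leaving a single 0-1 circulation as remainder.

**Lemma 2.1** *Let $\alpha,\beta\in\{0,1\}^E$ satisfy $B\alpha=u_v-u_i$ and $B\beta=u_j-u_v$, where $i=j$ is allowed. Then there are $\gamma,z\in\{0,1\}^E$ with*

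$$
\alpha+\beta=\gamma+z,\qquad B\gamma=u_j-u_i,\qquad Bz=0.
$$

**Proof.** Regard the arcs with $(\alpha+\beta)_e=1$ as an undirected graph. Reducing $B(\alpha+\beta)=u_j-u_i$ modulo 2 shows that its nodes of odd degree are $i$ and $j$, or that there are none if $i=j$. The graph is therefore an edge-disjoint union of cycles and, if $i\ne j$, a path from $i$ to $j$.

Traversing these gives $\varepsilon\in\{0,\pm1\}^E$, nonzero exactly on this graph, with $B\varepsilon=u_j-u_i$. Take $\gamma=(\alpha+\beta+\varepsilon)/2$ and $z=(\alpha+\beta-\varepsilon)/2$. ∎

We fix a deterministic polynomial-time rule for this splitting. When $\alpha+\beta$ is itself a 0-1 vector, the rule takes $z=0$.

**Theorem 2.1** *Let $w\ge0$ be a circulation. There are numbers $\nu(z)\ge0$, indexed by the 0-1 circulations including $z=0$, such that:*

1. $\sum_z\nu(z)=\sum_e w_e$;
2. $\sum_z\nu(z)\,z=w$;
3. $\sum_z\nu(z)\,zz^t\succeq\dfrac{2}{\kappa}\,\Sigma(w)$.

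**Proof.** We maintain a finite list of *items*. An item is a 0-1 vector with a positive weight $\omega$, and the same vector may occur in several items. There are two kinds.

- A *link* from $i$ to $j$ has a vector $\gamma$ with $B\gamma=u_j-u_i$. It is *open* if $i\ne j$, and *closed* otherwise.
- A *remainder* has a vector that is a circulation.

Initially, each arc $e$ with $w_e>0$ gives an open link with vector $u_e$ and weight $w_e$. We preserve the identity

$$
\sum_{\text{items}}\omega_\gamma\,\gamma=w. \tag{2.1}
$$

*Eliminating a node $v$.* Let $I$ and $O$ be the families of open links entering and leaving $v$. They are disjoint. Applying $B$ to (2.1) shows that they have the same total weight $s$. If $s=0$, the list is left unchanged.

Otherwise delete $I\cup O$. For each pair $(\alpha,\beta)\in I\times O$, write $\alpha+\beta=\gamma+z$ by Lemma 2.1. Add the link $\gamma$ and the remainder $z$, each with weight

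$$
\omega_{\alpha\beta}=\omega_\alpha\omega_\beta/s.
$$

Since $\sum_\beta\omega_{\alpha\beta}=\omega_\alpha$ and $\sum_\alpha\omega_{\alpha\beta}=\omega_\beta$, identity (2.1) is preserved. The total weight is also preserved, because $2s$ is removed and $2s$ is added. From now on no open link has an end at $v$.

*The order of elimination.* First eliminate all nodes outside $C$. Every link created in this phase has both ends in $C$. Hence only original arcs are paired, the two arcs in a pair are distinct, and all remainders are zero.

Next eliminate the nodes of $C$ in a uniformly random order, until one node is left. There are then no open links, so every item is a circulation. Let $\nu(z)$ be the expected total weight of the final items with vector $z$. This proves 1 and 2.

*Labels.* Fix $a\in\mathbb R^E$, and let $r=a-B^ty$ for a minimizer $y$ in (1.1). The normal equations give $B(w\circ r)=0$. Therefore

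$$
\Phi:=a^t\Sigma(w)a=\sum_e w_er_e^2=a^t(w\circ r).
$$

For the analysis, we attach a real label $\theta$ to each item so that

$$
\sum_{\text{items}}\omega_\gamma\theta_\gamma\,\gamma=w\circ r. \tag{2.2}
$$

The labels do not affect the construction, so $\nu$ does not depend on $a$.

The initial link of arc $e$ gets label $r_e$. When $v$ is eliminated and $s>0$, applying $B$ to (2.2) gives

$$
\sum_{\alpha\in I}\omega_\alpha\theta_\alpha=\sum_{\beta\in O}\omega_\beta\theta_\beta=:s\bar\theta .
$$

Both items formed from $(\alpha,\beta)$ get the label

$$
\theta_{\alpha\beta}=\theta_\alpha+\theta_\beta-\bar\theta,
$$

except that a zero remainder gets label 0. We have

$$
\sum_\beta\omega_{\alpha\beta}\theta_{\alpha\beta}=\omega_\alpha\theta_\alpha,\qquad
\sum_\alpha\omega_{\alpha\beta}\theta_{\alpha\beta}=\omega_\beta\theta_\beta,
$$

so (2.2) is preserved.

*Energy.* Call $\omega\theta^2$ the energy of an item. Let $\Phi_v$ be the total energy of the open links currently having an end at $v$. Expanding the square gives

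$$
\sum_{\alpha,\beta}\omega_{\alpha\beta}\theta_{\alpha\beta}^2=\Phi_v-s\bar\theta^2\le\Phi_v. \tag{2.3}
$$

Thus the total energy of the links, open and closed, never exceeds its initial value $\Phi$. Also by (2.3), the remainders created at $v$ have total energy at most $\Phi_v$.

Remainders from the first phase have zero energy. Suppose that $k\ge2$ nodes are left in the second phase. Each open link has two ends, so $\sum_v\Phi_v\le2\Phi$. The next node is uniform among the $k$ nodes. Hence, conditionally on the past, the new remainders have expected energy at most $2\Phi/k$. The final list therefore satisfies

$$
\mathbb E\sum_{\text{items}}\omega_\gamma\theta_\gamma^2\le\Big(1+\sum_{k=2}^\tau\frac2k\Big)\Phi=\frac\kappa2\,\Phi .
$$

Now take the inner product of (2.2) with $a$ and apply the Cauchy-Schwarz inequality, as in the Cramér-Rao bound:

$$
\Phi^2=\Big(\mathbb E\sum_{\text{items}}\omega_\gamma\theta_\gamma\,a^t\gamma\Big)^2\le\frac\kappa2\,\Phi\sum_z\nu(z)(a^tz)^2 .
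$$

It follows that $\sum_z\nu(z)(a^tz)^2\ge2\Phi/\kappa$, which is trivial if $\Phi=0$. This proves 3. ∎

## 3 Problems with Network Constraints

### 3.1 An SDP Relaxation

Let $b$ be an integer vector, and suppose that

$$
P:=\{x\in[0,1]^E:Bx=b\}
$$

is nonempty. By total unimodularity, $P$ is the convex hull of $F:=P\cap\{0,1\}^E$. Define

$$
Y_x:=\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^t,\qquad T:=[\,-b\ \ B\,].
$$

We call a symmetric matrix $Y$, indexed by $\{0\}\cup E$, *admissible* if

$$
Y\succeq0,\qquad Y_{00}=1,\qquad Y_{ee}=Y_{0e}\ \ (e\in E),\qquad TY=0 .
$$

The feasible points of the gangster relaxations in [ZHA96] satisfy these conditions. In the other direction, a convex combination of the $Y_x$, $x\in F$, is feasible for every convex relaxation in these variables, including those with gangster and nonnegativity constraints. We prove lower bounds with such convex combinations, and upper bounds for all admissible matrices.

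An admissible matrix has the form

$$
Y=\begin{pmatrix}1\\p\end{pmatrix}\begin{pmatrix}1\\p\end{pmatrix}^t+\begin{pmatrix}0&0\\0&S(Y)\end{pmatrix}, \tag{3.1}
$$

where $p\in P$, $S(Y)\succeq0$, $BS(Y)=0$ and $S(Y)_{ee}=p_e(1-p_e)$. We say that $Y$ *lies above* $p$. If $Y=\mathbb E\,Y_x$, then $p$ and $S(Y)$ are the mean and covariance of $x$.

### 3.2 Geometry of the Feasible Set

For $p\in P$, let $E_p$ be the set of arcs with $0<p_e<1$. Let $L_p$ be the space of circulations supported on $E_p$, and put

$$
\Sigma_p:=\Sigma\big(p\circ(\mathbf 1-p)\big).
$$

The following is our main result.

**Theorem 3.1** *For every $p\in P$ there is a probability distribution $\mu$ on $F$ whose weighted barycenter*

$$
\hat Y:=\sum_{x\in F}\mu(x)Y_x
$$

*has the following properties.*

1. *$\hat Y$ lies above $p$.*
2. *$S(\hat Y)\succeq\Sigma_p/\kappa$, where $\kappa=4H_\tau-2$.*
3. *$\operatorname{rank}\hat Y=1+\dim L_p$. If $E_p=E$, then $\mathcal N(\hat Y)=\mathcal R(T^t)$, and $\hat Y$ is in the relative interior of the minimal face of the semidefinite cone containing all admissible matrices.*

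*Moreover, if $L_p\ne\{0\}$ and an admissible $Y$ above $p$ satisfies $S(Y)\succeq c\,\Sigma_p$, then $c\le|E_p|/\dim L_p$.*

**Proof.** Fix $x\in F$ and let $J_x=\operatorname{Diag}(\mathbf 1-2x)$. The matrix $BJ_x$ is the incidence matrix of the network obtained by reversing the arcs with $x_e=1$. The set $C$ is still a node cover. The vector

$$
w^x:=J_x(p-x)
$$

is a circulation in this network. Its entries are $p_e$ or $1-p_e$, so $w^x\ge p\circ(\mathbf 1-p)$.

Apply Theorem 2.1 to $w^x$ in the reversed network, obtaining weights $\nu_x$. If $z$ is a 0-1 vector with $BJ_xz=0$, then $x+J_xz\in F$. We can therefore define a Markov chain on $F$ as follows. From $x$, move to $x'=x+J_xz$ with probability $\nu_x(z)/m$, and stay at $x$ with the remaining probability. This is well defined because $\sum_z\nu_x(z)=\sum_e w_e^x\le m$.

By (1.1), the matrix $\Sigma$ formed with $BJ_x$ in place of $B$ is $J_x\Sigma(w^x)J_x$. Parts 2 and 3 of Theorem 2.1 and the monotonicity of $\Sigma$ now give

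$$
\mathbb E[x'-x\mid x]=\frac{p-x}{m},\qquad
\mathbb E[(x'-x)(x'-x)^t\mid x]\succeq\frac{2}{m\kappa}\Sigma_p. \tag{3.2}
$$

Writing $x'-p=(x-p)+(x'-x)$, we get

$$
\mathbb E[(x'-p)(x'-p)^t\mid x]\succeq\Big(1-\frac2m\Big)(x-p)(x-p)^t+\frac{2}{m\kappa}\Sigma_p. \tag{3.3}
$$

Let $\mu$ be any stationary distribution of this finite chain. Averaging the first identity of (3.2) over $\mu$ gives $\mathbb E_\mu x=p$. This proves 1. Averaging (3.3) gives

$$
S(\hat Y)\succeq\Big(1-\frac2m\Big)S(\hat Y)+\frac{2}{m\kappa}\Sigma_p .
$$

This proves 2.

Every $x$ in the support of $\mu$ agrees with $p$ outside $E_p$. Hence $\mathcal R(S(\hat Y))\subseteq L_p$, and equality follows from 2. By (3.1), $\mathcal R(\hat Y)$ is spanned by $(1,p^t)^t$ and $\{0\}\times L_p$. If $E_p=E$, this space is $\mathcal N(T)$, which contains the range of every admissible matrix. This proves 3.

For the last statement, restrict all matrices to $E_p$ and let $D=\operatorname{Diag}(p_e(1-p_e))$. Then $D^{-1/2}S(Y)D^{-1/2}$ has unit diagonal, while $D^{-1/2}\Sigma_pD^{-1/2}$ is a projection of rank $\dim L_p$. Comparing traces completes the proof. ∎

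**Remark:** Suppose every node met by $E_p$ is met by at least three of its arcs. Then $\dim L_p\ge|E_p|/3$, so the constant in part 2 is within a factor $3\kappa$ of the best possible for that point $p$.

**Remark:** For comparison, let $h_e=\min(p_e,1-p_e)$ and apply [BP09] to the subspace $\mathcal N(B\operatorname{Diag}(h))$. If $y$ has the resulting distribution, then $p\pm h\circ y$, with a random sign, lies in $P$ and has covariance at least $\Sigma(h\circ h)$. The weights $h_e^2$ in that bound are replaced in Theorem 3.1 by weights of at least $h_e/(2\kappa)$.

Now assume that no variable is fixed at 0 or 1 throughout $P$. Such variables can be found by linear programming and deleted. Define the *margin* of an admissible matrix by

$$
\lambda(Y):=\max\{\lambda:S(Y)\succeq\lambda\Pi\}.
$$

If the columns of $U$ are an orthonormal basis of $\mathcal N(B)$, then

$$
Y=\hat VR\hat V^t,\qquad
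\hat V=\begin{pmatrix}1&0\\p&U\end{pmatrix},\qquad
R=\begin{pmatrix}1&0\\0&U^tS(Y)U\end{pmatrix}.
$$

Thus the margin is the smallest eigenvalue of the nontrivial block of the projected variable $R$. For the QAP barycenter of [ZHA96] it equals $1/(n-1)$. We can compare the best margin with a quantity that depends only on the linear relaxation.

**Corollary 3.1** *Assume that no variable is fixed, and let $\rho=\max_{p\in P}\min_e p_e(1-p_e)$. Then some weighted barycenter has margin at least $\rho/\kappa$. If every arc lies on an undirected cycle of length at most $\ell$, then every admissible matrix has margin at most $\ell\rho$.*

**Proof.** For a maximizing $p$ we have $\Sigma_p\succeq\rho\Pi$, and Theorem 3.1 applies.

Let $\chi$ be the signed incidence vector of a cycle of length at most $\ell$ through $e$. Then $\Pi\succeq\chi\chi^t/\ell$, so $\Pi_{ee}\ge1/\ell$. Hence every admissible $Y$, lying above a point $p$, satisfies

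$$
\lambda(Y)\le\ell\,p_e(1-p_e). \tag{3.4}
$$

Minimizing over $e$ gives the upper bound. ∎

### 3.3 Sampling

The chain above need not be run until it mixes, since $m$ steps already control the second moments. We count arithmetic operations, comparisons and draws from explicitly given finite distributions.

**Theorem 3.2** *Given $p\in P$ and a node cover $C$, one can sample $x\in F$ with*

$$
\mathbb Ex=p,\qquad\operatorname{Cov}(x)\succeq\frac{6}{7\kappa}\Sigma_p
$$

*in an expected number of operations polynomial in $m$ and $|V|$.*

**Proof.** First obtain a random $x_0\in F$ with mean $p$ by dependent rounding [GKPS06]. Since $b$ is integral, a nonempty set of fractional arcs contains an undirected cycle. Move along this cycle until an arc becomes integral, choosing between the two directions so that the mean change is zero. At most $m$ such moves are needed.

Run the chain of Theorem 3.1 for $m$ steps from $x_0$. By (3.2), the mean remains $p$. Iterating (3.3) gives

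$$
\operatorname{Cov}(x_m)\succeq\big(1-(1-2/m)^m\big)\frac{\Sigma_p}{\kappa}\succeq\frac{6}{7\kappa}\Sigma_p .
$$

It remains to perform a step without writing down the list of items, which may be long. Draw the elimination order. Let $W_t(i,j)$ be the total weight of open links from $i$ to $j$ after $t$ eliminations. If the $t$th elimination removes $v$ and has $s>0$, then for distinct remaining nodes

$$
W_t(i,j)=W_{t-1}(i,j)+W_{t-1}(i,v)W_{t-1}(v,j)/s .
$$

All these numbers can be computed in polynomially many operations.

To draw a link from $i$ to $j$ in proportion to its weight, choose one of the two terms on the right in proportion to its value. For the first term, recurse at stage $t-1$. For the second, independently draw links from $i$ to $v$ and from $v$ to $j$ at stage $t-1$, and apply Lemma 2.1. At stage 0, draw an arc.

The final items fall into polynomially many groups of known weight. The remainders of elimination $t$ have total weight $s$. The closed links at $i$ formed in that elimination have total weight $W_{t-1}(i,v)W_{t-1}(v,i)/s$. Select each group with probability equal to its weight divided by $m$, and otherwise stay. Within a group, draw the pair $(\alpha,\beta)$ by the recursion. For a remainder, first choose its ends $i,j$ independently, in proportion to $W_{t-1}(i,v)$ and $W_{t-1}(v,j)$.

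To bound the work, give each initial link size 1, and give both items formed from a pair the sum of the two sizes. Drawing an item costs its size times a polynomial. The sum of weight times size over all links is unchanged by an elimination, so it is at most $m$. The same bound holds for the remainders of any one elimination. The expected size of the selected item is therefore at most $|V|+1$. ∎

## 4 Assignment and Partitioning Problems

### 4.1 Quadratic Assignment Problem

A *pattern* is a simple bipartite graph whose edges are the permitted assignments of $n$ facilities to $n$ locations. Direct each edge toward its location. Let $b$ equal $-1$ on facilities and $1$ on locations. Then $F$ is the set of permitted permutation matrices, and the locations form a node cover. Theorem 3.1 thus applies, with $\tau=n$, to every doubly stochastic matrix supported on the pattern.

For regular patterns we obtain a direct counterpart of [ZHA96, Theorem 3.2].

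**Theorem 4.1** *Let the pattern be connected and $d$-regular, with $3\le d\le n$. There is a weighted barycenter $\hat Y$ above $p=\mathbf 1/d$ such that:*

1. *$\operatorname{rank}\hat Y=n(d-2)+2$ and $\mathcal N(\hat Y)=\mathcal R(T^t)$;*
2. *the eigenvalues of $\hat Y$ are $1+n/d$, zero with multiplicity $2n-1$, and $n(d-2)+1$ further eigenvalues, the smallest of which is*
$$
\lambda(\hat Y)\ge\frac{d-1}{d^2(4H_n-2)} .
$$

*On the other hand, every admissible $Y$ satisfies*

$$
\lambda(Y)\le\frac{n(d-1)}{d\,(n(d-2)+1)}<\frac2d. \tag{4.1}
$$

**Proof.** By connectedness, $\dim\mathcal N(B)=nd-2n+1$. Part 1 now follows from Theorem 3.1.

Every $x\in F$ has $\mathbf 1^tx=n$, so $S(\hat Y)p=0$. The two summands in (3.1) therefore have orthogonal ranges. The first has eigenvalue $1+\|p\|^2=1+n/d$. For the second, use Theorem 3.1 and $\Sigma_p=(d-1)\Pi/d^2$. This proves 2.

Finally, let $Y$ be admissible and lie above $q$. Since $\mathbf 1^tq=n$,

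$$
\lambda(Y)\,(n(d-2)+1)\le\operatorname{trace}S(Y)=n-\|q\|^2\le n-n/d .
$$

This gives (4.1). ∎

For $d=n$, the middle expression in (4.1) is $1/(n-1)$, the value attained by Zhao's barycenter. The next example shows that equal weights can be far from optimal on other patterns. Related examples with extreme edge probabilities appear in [ACFK16].

**Example 4.1** Take $k\ge2$ copies of $K_{d,d}$, with $d\ge3$. Delete one edge $r_ic_i$ from copy $i$, and add the edges $r_ic_{i+1}$, with indices modulo $k$. The pattern is connected and $d$-regular, with $n=kd$.

Each copy has equally many facilities and locations, so a perfect matching uses all of the new edges or none. There are $((d-1)!)^k$ matchings of the first kind and $((d-1)(d-1)!)^k$ of the second. The new edges lie on a cycle of length $4k$. By (3.4), the unweighted barycenter has margin at most

$$
4k\,(d-1)^{-k}.
$$

For $d=k=\sqrt n$, this is $\exp(-\Omega(\sqrt n\log n))$. The bound obtained from [BP09] is $1/n$, while Theorem 4.1 gives $\Omega(1/(\sqrt n\log n))$.

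The failure is not only a matter of small marginals. The normalized inequality of [CC26] also fails exponentially for uniform perfect matchings.

**Example 4.2** Let $n\ge4$ be even, and join corresponding nodes of two $n$-cycles. This is a 3-regular pattern. Denote the variables on the two cycles by $x_i'$ and $x_i''$. The degree equations show that $g=(-1)^i(x_i'-x_i'')$ does not depend on $i$.

Exactly two perfect matchings have $g\ne0$. The others correspond to the matchings of one $n$-cycle, of which there are at least $2^{n/2}$. Under the uniform distribution, therefore, $\operatorname{Var}(g)\le2^{1-n/2}$.

In a uniform matching of an $n$-cycle, the probability $q$ of an edge equals the probability that it and both its neighbours are absent. Hence $q\ge1-3q$, and clearly $q\le1/2$. Each cycle edge also lies in exactly one of the two matchings with $g\ne0$. So all $2n$ cycle edges have marginals $p_e\in[1/4,1/2]$.

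Define $a$ by $a^tx=\sum_i(-1)^i(x_i'-x_i'')$. This vector is a circulation supported on the two cycles, so (1.1) gives $a^t\Sigma_pa\ge\frac3{16}\cdot2n$. Since $a^tx=ng$ on $F$,

$$
a^t\operatorname{Cov}(x)\,a\le6n\,2^{-n/2}\;a^t\Sigma_pa .
$$

The uniform distribution has maximum entropy for its marginals. Thus maximum entropy cannot replace the construction in Theorem 3.1.

### 4.2 Graph Partitioning Problem

In GP, each of $n$ vertices is assigned to one of $k$ sets, and set $j$ must receive $m_j$ vertices. Here the loss does not depend on $n$.

**Corollary 4.1** *For any set sizes and any forbidden vertex-set pairs, every feasible fractional partition $p$ lies below a weighted barycenter $\hat Y$ with*

$$
S(\hat Y)\succeq\Sigma_p/(4H_k-2).
$$

**Proof.** Use one arc for each permitted pair, directed from the vertex to the set. Let $b$ equal $-1$ at each vertex and $m_j$ at set $j$. The $k$ sets form a node cover, and Theorem 3.1 applies. ∎

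### 4.3 Set Partitioning Problems

In SP the constraints are $Ax=\mathbf 1$, where the columns of $A$ are indicator vectors of subsets of $\{1,\dots,q\}$.

**Corollary 4.2** *Suppose that every subset is a nonempty interval. Then the constraints form a network system, and Theorems 3.1 and 3.2 hold with $\tau=q$.*

**Proof.** On the nodes $0,\dots,q$, represent $\{i+1,\dots,j\}$ by an arc from $i$ to $j$. Then $(Ax)_s=\sum_{v\ge s}(Bx)_v$ for $1\le s\le q$. Hence $Ax=\mathbf 1$ if and only if $Bx=u_q-u_0$. The nodes $1,\dots,q$ form a cover. ∎

## 5 Summary and Discussion

The barycenter theorem of [ZHA96] describes one point of one symmetric polytope. After reweighting, its rank and eigenvalue statements extend to every point of every 0-1 network polytope, with a logarithmic loss in the eigenvalue bound.

Two questions remain open here. We do not know whether $4H_\tau-2$ can be replaced by an absolute constant; the logarithm enters only through the remainders in Theorem 2.1. We also do not know whether a similar bound holds for all totally unimodular systems. In particular, our proof does not cover general set partitioning constraints.

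## Bibliography

[ACFK16] M. Abért, P. Csikvári, P. Frenkel and G. Kun. Matchings in Benjamini-Schramm convergent graph sequences. *Trans. Amer. Math. Soc.* 368, 2016.

[AHM26] N. Anari, A. Haqi and E. Ma. On rounding on the hypersimplex. arXiv:2606.00996.

[BP09] K. Ball and M. Prodromou. A sharp combinatorial version of Vaaler's theorem. *Bull. London Math. Soc.* 41, 2009.

[CC26] T. Cesari and R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990.

[CKK18] M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*, 2018.

[GAB76] H. Gabow. Using Euler partitions to edge color bipartite multigraphs. *Internat. J. Comput. Inform. Sci.* 5, 1976.

[GKPS06] R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53, 2006.

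[HS17] H. Hu and R. Sotirov. On solving the quadratic shortest path problem. arXiv:1708.06580.

[HX26] H. Hu and M. Xu. A primal approach to facial reduction for SDP relaxations of combinatorial optimization problems. arXiv:2607.26514.

[HY24] H. Hu and B. Yang. Affine facial reduction for semidefinite relaxations of binary and mixed-binary optimization problems. arXiv:2402.11796.

[KS16] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.

[NPS20] R. Niazadeh, R. Paes Leme and J. Schneider. Combinatorial Bernoulli factories. arXiv:2011.03865.

[NPS22] R. Niazadeh, R. Paes Leme and J. Schneider. Bernoulli factories for flow-based polytopes. arXiv:2207.08965.

[STE86] C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[TUN01] L. Tunçel. On the Slater condition for the SDP relaxations of nonconvex sets. *Oper. Res. Lett.* 29, 2001.

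[WZ99] H. Wolkowicz and Q. Zhao. Semidefinite programming relaxations for the graph partitioning problem. *Discrete Appl. Math.* 96-97, 1999.

[ZHA96] Q. Zhao. *Semidefinite Programming for Assignment and Partitioning Problems*. PhD thesis, University of Waterloo, 1996.

[ZKRW98] Q. Zhao, S. Karisch, F. Rendl and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. *J. Comb. Optim.* 2, 1998.
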